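# When Is Stationarity Testable in Sequential Decision Making? The Detection Boundary under Changing Behavior Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from logged data usually presumes that the environment does not change. This is hard to check in rich state spaces, because an update of the behavior policy also shifts the data. We construct a stationarity test whose level holds in finite samples, on any state space, with no condition on any fitted model. It needs the randomization probabilities and a bound $\lambda$ on the mixing rate, and we show that neither can be dropped. For every state-independent randomization schedule, and any number $N$ and length $T$ of trajectories, we determine the smallest detectable change up to a constant factor. It is $\min_k\max\{\lambda^k,(Nm_k)^{-1/2}\}$, where $m_k$ is the least expected number of errors made in guessing the current regime from the last $k$ actions. The lower bound holds around each kernel in a Doeblin class. When the environment and the policy change together, the parametric rate is unattainable, and the optimal exponent is set by the Chernoff information between the two policies. A gradual policy update reduces the loss to a factor of order $\log^{1/4}(NT)$, which is also sharp.

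## 1. Introduction

Offline reinforcement learning (RL) pools transitions recorded at different times in order to learn a single policy. Pooling is justified when the underlying Markov decision process (MDP) is stationary. In long studies this should be tested, since the effect of an intervention can fade or reverse.

**Motivations** Wang et al. (2023) proposed a doubly robust stationarity test for high-dimensional states. They proved that its size is asymptotically correct when the transition function and the state-action distribution are estimated with errors whose product decays faster than $(NT)^{-1/2}$. Their theorem concerns a strictly stationary chain and does not address power. Their experiments go further and let the behavior policy change during data collection, as it does in deployed systems.

That setting raises a basic question. A new policy moves the state distribution, so a shift in the data may come from the agent or from the environment. Can the two causes be separated without trusting a fitted model, and how small a change can then be seen? There is reason for doubt. Stationarity says that the next state is independent of time given the current state and action, and conditional independence given a continuous variable is untestable without further assumptions (Shah & Peters, 2020).

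**Related work** Li et al. (2022) test stationarity of the optimal Q-function and establish asymptotic size and power under sieve approximation. Nair & Janson (2023) give finite-sample randomization tests. Their MDP procedure rearranges observed transitions and therefore draws on exactly repeated states. Banerjee et al. (2026) locate changes in the invariant law of an uncontrolled real-valued chain, and Gerogiannis et al. (2026) study the regret of detection-based RL. For independent data, Neykov et al. (2021) derive minimax rates for conditional independence testing under smoothness. To our knowledge, no earlier work determines which changes are detectable on a general state space when the policy also changes.

Two papers are closest in technique. Shah & Peters (2020) hide information in the fine structure of a continuous variable, and Lemma C.1 is a dynamic version of their idea. Hu & Wager (2023) evaluate policies in partially observed MDPs by weighting the last $k$ actions. Their lower bound uses a hidden chain that remembers a run of actions. We borrow their trade-off between forgetting and overlap. Testing needs different weights, however, and a lower bound in which the hidden memory leaves no other trace in the data.

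**Our contributions** Methodologically, we give a test that balances recent action histories and has finite-sample level for arbitrary known Markov policies (Theorem 3.2). Machine learning affects only its power, and a centering error of order $\log^{-1/2}(NT)$ costs nothing in rate (Theorem 3.3). Theoretically, we prove a matching lower bound, which gives the detection boundary of every state-independent design (Theorem 3.6). The main step is an exact simulation of a $k$-step memory by a chain that resets with probability at least $1-\lambda$ at every step. Section 4 evaluates the boundary for fixed, abruptly updated and gradually updated policies.

## 2. Preliminaries

### 2.1. Data and Problem Formulation

The state space $\mathcal S$ is standard Borel and the action set $\mathcal A$ is finite. Rewards are treated as coordinates of the next state. We observe $N\ge1$ i.i.d. trajectories $(S_0,A_0,\dots,A_{T-1},S_T)$ with
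$$A_t\sim\pi_t(\cdot|S_t),\qquad S_{t+1}\sim p_t(\cdot|S_t,A_t).$$
The initial law is arbitrary. The policies are known and satisfy $\pi_t(a|s)\ge\kappa>0$, as in a micro-randomized trial. We omit the subject index $i$ where possible.

Fix $M\ge1$ and $\lambda\in(0,1)$. A kernel $p$ and a Markov policy $\varpi$ induce a kernel $P^\varpi$ on $\mathcal S$. We call $p$ *$(M,\lambda)$-mixing* if, for all $k$ and all Markov policies $\varpi_1,\dots,\varpi_k$,
$$\sup_{s,s'}d_{TV}\big(P^{\varpi_1}\cdots P^{\varpi_k}(s,\cdot),\,P^{\varpi_1}\cdots P^{\varpi_k}(s',\cdot)\big)\le M\lambda^k.\tag{1}$$
We call $p$ *$\lambda$-Doeblin* if $p(\cdot|s,a)\ge(1-\lambda)\nu$ for all $(s,a)$ and some probability measure $\nu$. Such a kernel is $(1,\lambda)$-mixing. The null hypothesis is
$$H_0:\quad p_0=\dots=p_{T-1}=p\ \text{ for some $(M,\lambda)$-mixing kernel }p.$$
It involves no smoothness, dimension or function class.

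We study power against alternatives with two regimes. For a nonempty proper subset $\mathcal T$ of $\{0,\dots,T-1\}$, put $j_t=\mathbb I(t\in\mathcal T)$ and $p_t=p^{(j_t)}$. A single change point $\tau$ corresponds to $\mathcal T=\{\tau,\dots,T-1\}$, and other sets describe temporary or recurring changes. We write
$$\delta=\sup_{s,a}\Big\{\int\Big(\sqrt{dp^{(1)}(\cdot|s,a)}-\sqrt{dp^{(0)}(\cdot|s,a)}\Big)^2\Big\}^{1/2}$$
for the Hellinger size of the change. It bounds $d_{TV}(p^{(0)}(\cdot|s,a),p^{(1)}(\cdot|s,a))$ for all $(s,a)$.

### 2.2. A Naive Two-Sample Comparison

A *witness* is a function $f:\mathcal S\times\mathcal A\times\mathcal S\to[-1,1]$ chosen to be larger in regime 1. Define the score
$$Y_t=\frac{\kappa}{\pi_t(A_t|S_t)}f(S_t,A_t,S_{t+1})\in[-1,1].$$
Its conditional mean given the history up to $S_t$ is $F^{(j_t)}(S_t)$, where
$$F^{(j)}(s)=\kappa\sum_a\int f(s,a,s')\,p^{(j)}(ds'|s,a).$$
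Under $H_0$ the two functions coincide. Comparing average scores across regimes is nevertheless invalid, because the law of $S_t$ depends on earlier policies. Wang et al. (2023) correct for this by estimating that law. We instead use the fact that, by (1), it is almost determined by the recent randomization.

## 3. Method

### 3.1. A Balanced Estimator

Write the policies as mixtures $\pi_t=\sum_{u\in\mathcal U}q_t(u)\varpi_u$, where $\mathcal U$ is finite and the Markov policies $\varpi_u$ do not depend on $t$. Three choices will be used.

- **(R1)** If the $\pi_t$ do not depend on the state, take $\mathcal U=\mathcal A$ and $q_t=\pi_t$, and let $\varpi_u$ always play $u$.
- **(R2)** Suppose two policies are used, with $|\log(\pi^{(1)}/\pi^{(0)})|\le\zeta$. Take $\varpi_j=(e^\zeta\pi^{(j)}-\pi^{(1-j)})/(e^\zeta-1)$, so that $\pi^{(j)}=(e^\zeta\varpi_j+\varpi_{1-j})/(e^\zeta+1)$. This is the randomized-response decomposition of Kairouz et al. (2015).
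- **(R3)** In general, let $\varpi_*$ be the uniform policy and set $q_t(*)=\kappa|\mathcal A|$. Give the remainder of each $\pi_t$ a letter of its own.

The analyst draws a *seed* $U_t=u$ with probability $q_t(u)\varpi_u(A_t|S_t)/\pi_t(A_t|S_t)$. Let $\mathcal G_t=\sigma(S_0,U_0,A_0,\dots,S_t)$. Then $U_t\sim q_t$ is independent of $\mathcal G_t$, and $A_t\sim\varpi_{U_t}(\cdot|S_t)$. Under (R1), $U_t=A_t$.

For a window length $k$, define the word $W_t=(U_{t-k},\dots,U_{t-1})$, where $U_t$ is a blank symbol for $t<0$. Put
$$n_j(w)=\sum_{t:\,j_t=j}\mathbb P(W_t=w),\qquad m_k=\sum_w\min\{n_0(w),n_1(w)\}.$$
Equivalently,
$$m_k=\min_J\sum_{t=0}^{T-1}\mathbb P\{J(W_t)\ne j_t\},\tag{2}$$
where $J$ ranges over maps from words to $\{0,1\}$. Hence $m_k$ is nonincreasing in $k$, with $m_0\ge1$ and $m_T=0$. Our central quantity is
$$\varepsilon(x)=\min_{k\ge0}\max\big\{\lambda^k,(xm_k)^{-1/2}\big\}.\tag{3}$$
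It depends only on the design, $\mathcal T$ and $\lambda$.

We apply matching weights (Li & Greene, 2013) to the words:
$$v_t(w)=(2j_t-1)\frac{\min\{n_0(w),n_1(w)\}}{n_{j_t}(w)},$$
with $0/0=0$. We abbreviate $v_t(W_t)$ to $v_t$. By construction, $|v_t|\le1$ and
$$\sum_t\mathbb P(W_t=w)v_t(w)=0\ \text{ for all }w,\qquad \sum_{t:\,j_t=j}\mathbb E|v_t|=m_k\ \text{ for }j=0,1.\tag{4}$$
A word containing blanks identifies its time, so $v_t=0$ for $t<k$.

**Lemma 3.1 (Balance).** *Suppose $H_0$ holds and $k\ge1$. There are constants $c_k,\dots,c_{T-1}$ with sum zero such that*
$$\big|\mathbb E[v_tY_t|\mathcal G_{t-k}]-c_t\big|\le M\lambda^k\,\mathbb E|v_t|.$$

Thus $m_k^{-1}\sum_tv_tY_t$ has null mean at most $2M\lambda^k$ in absolute value, for every witness.

### 3.2. Test Statistic

For $r\ge1$, let $\mathcal B_r=\{t<T:rk\le t<(r+1)k\}$ and $X_{i,r}=\sum_{t\in\mathcal B_r}v_{i,t}Y_{i,t}$. For $0<\theta\le1/(24k)$, define
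$$\Gamma=\sum_{i=1}^N\sum_{r\ge1}\log(1+\theta X_{i,r})-2\theta NMm_k\lambda^k.\tag{5}$$
The first term is a log-wealth of the kind used in testing by betting (Waudby-Smith & Ramdas, 2024). The second removes the largest drift that Lemma 3.1 permits.

### 3.3. Calibration of the p-value

The change point and the best witness are unknown, so we use a list of candidates and average the resulting e-values (Vovk & Wang, 2021). The witnesses may be learned from separate subjects. All statements are then conditional on those subjects.

**Algorithm 1** Balanced stationarity test

1. **Input:** data, policies, $M$, $\lambda$, a level $\alpha\in(0,1)$ and candidates $(\mathcal T_b,f_b)$, $b=1,\dots,B$.
2. Draw the seeds and set $\Lambda=\log(eB/\alpha)$.
3. For each $b$, compute $\varepsilon=\varepsilon(N/\Lambda)$ for $\mathcal T_b$. If $\varepsilon\ge1$, set $\Gamma_b=0$.
4. Otherwise, let $k$ be the least integer with $\lambda^k\le\varepsilon$, set $\theta=(1-\lambda)\varepsilon/24$, and compute $\Gamma_b$ from (5).
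5. **Output:** $\widehat p=\min\{1,B/\sum_be^{\Gamma_b/2}\}$. Reject if $\widehat p\le\alpha$.

The $k$ in step 4 is no larger than any minimizer in (3). Also $\varepsilon<\lambda^{k-1}$ and $k\lambda^{k-1}\le1/(1-\lambda)$. Therefore
$$\lambda^k\le\varepsilon,\qquad Nm_k\ge\Lambda/\varepsilon^2,\qquad k\theta\le1/24.\tag{6}$$
Since $m_k\le T$, we also have $k=O(\log NT)$.

### 3.4. Theoretical Analysis

**Theorem 3.2 (Size).** *Under $H_0$, $\mathbb P(\widehat p\le\alpha)\le\alpha$ for all $N$ and $T$, all initial laws and all lists of candidates.*

To describe power, let $D=F^{(1)}-F^{(0)}$ and let $\mathcal N$ be the set of all next-state laws $p^{(j)}(\cdot|s,a)$. The signal and the centering error of $f$ are
$$\Delta_f=\inf_{Q\in\mathcal N}\int(D-D^2/4)\,dQ,\qquad \xi_f=\sup_{Q\in\mathcal N}\|F^{(0)}\|_{L^2(Q)}.$$

**Theorem 3.3 (Power).** *Let $p^{(0)}$ be $(M,\lambda)$-mixing. Suppose the list contains $(\mathcal T,f)$, with associated values $\varepsilon<1$ and $k$. If*
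$$\Delta_f\ge(9M+k\xi_f^2)\,\varepsilon+\frac{16M\xi_f\delta}{1-\lambda},\tag{7}$$
*then*
$$\mathbb P(\widehat p>\alpha)\le\exp\Big[\Lambda\Big\{1-\frac{(1-\lambda)\Delta_f}{96\,\varepsilon}\Big\}\Big].$$

A typical witness is a signed regression residual, and $\xi_f$ is then controlled by the regression error. Suppose $f$ captures a fixed fraction of the change, so that $\Delta_f\gtrsim\delta$. A small constant $\xi_f$ then costs at most a logarithmic factor, and $\xi_f=O(\log^{-1/2}NT)$ costs only a constant.

The lower bound concerns alternatives of the following kind.

**Condition 3.4.** (i) The policies do not depend on the state, and (R1) is used. (ii) The initial law and both kernels have jointly measurable densities with respect to an atomless probability measure $\mu$. (iii) For some $\lambda_0\in[0,\lambda)$ and some probability measure $\nu$, $p^{(j)}(\cdot|s,a)\ge(1-\lambda_0)\nu$ for all $j,s,a$.

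Part (ii) holds whenever there are Lebesgue densities. Part (iii) asks each regime to mix strictly faster than the null requires.

**Theorem 3.5 (Impossibility).** *Assume Condition 3.4. Let $k\ge1$ satisfy $\delta\le(1-\lambda)(\lambda-\lambda_0)\lambda^k$. Then every test $\varphi$, randomized or not, satisfies*
$$\mathbb E_{\mathrm{alt}}\,\varphi\le\sup\mathbb E\,\varphi+\delta\sqrt{Nm_k},$$
*where the supremum is over stationary $\lambda$-Doeblin MDPs run with the same policies.*

Let
$$\Delta=\frac1{|\mathcal A|}\sum_a\int d_{TV}\big(p^{(0)}(\cdot|s,a),p^{(1)}(\cdot|s,a)\big)\,\nu(ds).$$
This is the integrated discrepancy of Wang et al. (2023), with their test function optimized at each $(s,a)$. The following is our main result.

**Theorem 3.6 (Detection boundary).** *Assume Condition 3.4. Let $\Pi$ be the supremum of the power against this alternative over all level-$\alpha$ tests of $H_0$. There is a constant $C$, depending only on $(\alpha,\kappa,M,\lambda,\lambda_0)$, such that for all $N$, $T$ and $\mathcal T$ and all schedules $(\pi_t)$,*
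$$1-C\exp\Big\{-\frac{\Delta}{C\,\varepsilon(N)}\Big\}\ \le\ \Pi\ \le\ \alpha+\frac{C\,\delta}{\varepsilon(N)}.$$
*Algorithm 1 with a suitable witness achieves the left-hand bound.*

Consider $p^{(1)}=(1+u\psi)p^{(0)}$ for a fixed bounded direction $\psi$ with $\Delta>0$. Then $\Delta\asymp\delta\asymp u$ as $u\to0$, so the threshold is $u\asymp\varepsilon(N)$ for each such kernel and direction. The upper bound on $\Pi$ applies even to a test that knows the alternative. Searching over $B$ candidates costs at most a factor $\sqrt\Lambda$, because $\varepsilon(N/\Lambda)\le\sqrt\Lambda\,\varepsilon(N)$.

The test needs a mixing bound and known policies. Neither can be dropped.

**Proposition 3.7 (Necessity).** *The following hold for all $N$ and $T$.*

*(i) Suppose a test has level $\alpha$ under $H_0$ for every $M$. Then its power is at most $\alpha$ against every MDP whose initial law and kernels have densities with respect to an atomless probability measure.*

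*(ii) Let $\mathcal A=\{0,1\}$. Suppose a test has level $\alpha$ for all stationary $\lambda$-Doeblin MDPs and all sequences of Markov policies with values in $[1/4,3/4]$. Then its power is at most $\alpha$ against every alternative that satisfies Condition 3.4 with $\pi_t\equiv1/2$ and $|p^{(1)}-p^{(0)}|\le\frac12(\lambda-\lambda_0)p^{(0)}$.*

## 4. Examples

We now evaluate (3) for a single change at $\tau=T/2$. Write $n=NT$ and $\gamma=\log(1/\lambda)$. Unless stated otherwise, $T\to\infty$ and $\log N=o(T)$, which allows $N=1$. Let $q^{(0)}\ne q^{(1)}$ be fixed positive probability vectors on $\mathcal U$.

### 4.1. A Fixed Policy

If $q_t$ is constant, then $m_k=(\tau-k)_+$ and $\varepsilon(N)\asymp n^{-1/2}$. If instead $T$ is held fixed, Theorem 3.5 with $k=\tau$ shows that changes smaller than a constant times $\lambda^\tau$ are undetectable for every $N$. This is the price of not assuming a stationary initial law.

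### 4.2. An Abrupt Policy Update

Let
$$\mathcal C=-\min_{0\le s\le1}\log\sum_uq^{(0)}(u)^{1-s}q^{(1)}(u)^s$$
be the Chernoff information.

**Corollary 4.1.** *If $q_t=q^{(0)}$ for $t<\tau$ and $q_t=q^{(1)}$ for $t\ge\tau$, then*
$$\varepsilon(N)\asymp\min\Big\{\Big(\frac{\sqrt{\log n}}{n}\Big)^{\gamma/(2\gamma+\mathcal C)},\ \frac1{\sqrt{N\log T}}\Big\}.$$

The first term comes from rare action histories that are plausible under both policies. The second comes from the roughly $\log T$ steps after the update, before recent actions reveal it. In particular, the boundary does not depend on $N$ and $T$ only through their product.

For example, raising a treatment probability from $0.5$ to $0.8$ gives $\mathcal C\approx0.053$. With $\lambda=0.9$ the exponent is about $0.40$. By Theorem 3.5, any test whose power tends to one at a separation $\delta=o(\varepsilon(N))$ has worst-case size tending to one. Parametric-rate power in this design therefore needs an additional restriction on the null, such as the nuisance condition of Wang et al. (2023).

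The loss arises from proximity to the update. If the policy is constant within $d$ steps on both sides of a change point, then $m_k\ge d-k$.

### 4.3. A Gradual Policy Update

**Corollary 4.2.** *If $q_t=(1-t/T)q^{(0)}+(t/T)q^{(1)}$, then $\varepsilon(N)\asymp n^{-1/2}(\log n)^{1/4}$.*

Spreading the same update over the study thus removes the polynomial loss.

### 4.4. State-Dependent Policies

For an abrupt update under (R2), Corollary 4.1 applies with $\mathcal C=\log\cosh(\zeta/2)$. This rate is optimal in the worst case over policy pairs with log-ratio at most $\zeta$. Indeed, the two seed laws themselves form such a pair of state-independent policies, to which Theorem 3.5 applies.

For comparison, the off-policy evaluation exponent of Hu & Wager (2023) is $\gamma/(2\gamma+\zeta)$ under a related mixing condition. Testing replaces $\zeta$ by $\log\cosh(\zeta/2)\le\zeta^2/8$.

For arbitrary known policies, (R3) gives $m_k\ge(\tau-k)(\kappa|\mathcal A|)^k$, and hence
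$$\varepsilon(N)\lesssim n^{-\gamma/\{2\gamma-\log(\kappa|\mathcal A|)\}}.$$
Stationarity is therefore always testable at a polynomial rate. Remark B.1 extends this to policies learned during the study.

## 5. Discussion

Mixing and known randomization make stationarity testable on any state space. The difficulty is measured by how well recent actions reveal the regime. A stationary environment can store the last $k$ actions and use them to imitate a change of size about $\lambda^k$, and it is exposed only when it guesses the regime wrongly.

The results have limits. The bounds in Theorem 3.6 match when $\Delta\asymp\delta$, and may differ for changes concentrated on rare states. Power requires a witness correlated with the change. For state-dependent policies, we prove optimality only in the worst case described in Section 4.4. The boundary for each such policy, and for continuously drifting kernels, remains open. Our constants are not optimized, and we report no experiments.

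## A. Proofs for Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Write $F=F^{(0)}=F^{(1)}$. For a word $w$ without blanks, let $P_w=P^{\varpi_{w_1}}\cdots P^{\varpi_{w_k}}$. The word $W_t$ is independent of $\mathcal G_{t-k}$. Given $\mathcal G_{t-k}$ and $W_t=w$, the state $S_t$ has law $P_w(S_{t-k},\cdot)$. Hence
$$\mathbb E[v_tY_t|\mathcal G_{t-k}]=\sum_w\mathbb P(W_t=w)\,v_t(w)\,P_wF(S_{t-k}).$$
Since $|F|\le1$, (1) shows that $P_wF$ has oscillation at most $2M\lambda^k$. Let $c(w)$ be the midpoint of its range, so that $|P_wF-c(w)|\le M\lambda^k$. Set $c_t=\mathbb E[v_tc(W_t)]$. The inequality follows, and $\sum_tc_t=0$ by (4). □

Put $\mathcal G_t=\mathcal G_T$ for $t>T$, and write $\mathbb E_r=\mathbb E[\,\cdot\,|\mathcal G_{(r-1)k}]$.

**Lemma A.1.** *Let $\chi_1,\chi_2,\dots$ be finitely many nonnegative variables. Suppose $\chi_r$ is $\mathcal G_{(r+1)k}$-measurable and $\mathbb E_r\chi_r\le e^{x_r}$ for constants $x_r$. Then $\mathbb E\prod_r\chi_r^{1/2}\le\exp(\sum_rx_r/2)$.*

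*Proof.* The variable $\chi_{r-2}$ is $\mathcal G_{(r-1)k}$-measurable. Successive conditioning gives $\mathbb E\prod_{r\text{ odd}}\chi_r\le\exp(\sum_{r\text{ odd}}x_r)$, and likewise for even $r$. Apply the Cauchy–Schwarz inequality. □

*Proof of Theorem 3.2.* For $t\in\mathcal B_r$ we have $t-k\ge(r-1)k$. Lemma 3.1 therefore gives
$$\mathbb E_r(1+\theta X_r)\le\exp\Big\{\theta\sum_{t\in\mathcal B_r}\big(c_t+M\lambda^k\mathbb E|v_t|\big)\Big\}.$$
By (4), the exponents sum to $2\theta Mm_k\lambda^k$. Lemma A.1 and independence across subjects yield $\mathbb Ee^{\Gamma_b/2}\le1$ for each $b$. Markov's inequality applied to $B^{-1}\sum_be^{\Gamma_b/2}$ completes the proof. □

## B. Proof for Theorem 3.3

Write $\xi=\xi_f$ and $V_r=\sum_{t\in\mathcal B_r}\mathbb E|v_t|$. Decompose
$$X_r=\sum_{t\in\mathcal B_r}v_t\{Y_t-F^{(j_t)}(S_t)\}+\sum_{t\in\mathcal B_r}v_tF^{(0)}(S_t)+\sum_{t\in\mathcal B_r\cap\mathcal T}v_tD(S_t).\tag{8}$$
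We use two facts for $t\in\mathcal B_r$. First, $\mathbb E_r|v_t|=\mathbb E|v_t|$. Second, given $(\mathcal G_{t-1},U_{t-1},A_{t-1})$, the weight $v_t$ is known and the law of $S_t$ belongs to $\mathcal N$.

**Step 1: the mean of the middle term.** Fix $t\ge k$ and a word $w$ without blanks. Let $P_l$ and $Q_l$ be the state kernels that $\varpi_{w_l}$ induces from $p^{(0)}$ and $p_{t-k+l-1}$ respectively. Then
$$(Q_1\cdots Q_k-P_1\cdots P_k)F^{(0)}=\sum_{l=1}^kQ_1\cdots Q_{l-1}(Q_l-P_l)P_{l+1}\cdots P_kF^{(0)}.$$
Factoring the difference of densities and applying Cauchy–Schwarz gives $|\int F^{(0)}d(p^{(1)}-p^{(0)})|\le2\xi\delta$ at each $(s,a)$. This bounds the term $l=k$.

For $l<k$, the bound $|P_kF^{(0)}|\le\xi$ and (1) show that $P_{l+1}\cdots P_kF^{(0)}$ has oscillation at most $2\xi M\lambda^{k-l-1}$. The $l$th term is at most $\delta$ times this in absolute value. The whole sum is therefore bounded by $4M\xi\delta/(1-\lambda)$.

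Construct $c_t$ from $p^{(0)}$ and $F^{(0)}$ as in Lemma 3.1. The argument there now gives
$$\mathbb E_r[v_tF^{(0)}(S_t)]\ge c_t-\Big(M\lambda^k+\frac{4M\xi\delta}{1-\lambda}\Big)\mathbb E|v_t|.$$

**Step 2: the second moment.** The first sum in (8) consists of martingale differences whose conditional variances are at most $v_t^2\le|v_t|$. Each other sum has at most $k$ terms. Hence
$$\mathbb E_rX_r^2\le3(1+k\xi^2)V_r+3k\sum_{t\in\mathcal B_r\cap\mathcal T}\mathbb E_r[v_tD(S_t)^2].$$

**Step 3: an exponential bound.** For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. For $t\in\mathcal T$ we have $v_t\ge0$, and $6k\theta\le1/4$ by (6). Thus
$$\mathbb E_r\big[v_t\{D(S_t)-6k\theta D(S_t)^2\}\big]\ge\Delta_f\,\mathbb E v_t.$$
Combining this with Steps 1 and 2 gives $\mathbb E_r(1+\theta X_r)^{-1}\le e^{x_r}$, where
$$x_r=-\theta\sum_{t\in\mathcal B_r}c_t-\theta\Delta_f\sum_{t\in\mathcal B_r\cap\mathcal T}\mathbb Ev_t+\theta V_r\Big\{M\lambda^k+\frac{4M\xi\delta}{1-\lambda}+6\theta(1+k\xi^2)\Big\}.$$
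By Lemma A.1, (4) and (5),
$$\mathbb Ee^{-\Gamma/2}\le\exp\Big[-\frac{\theta Nm_k}2\Big\{\Delta_f-4M\lambda^k-\frac{8M\xi\delta}{1-\lambda}-12\theta(1+k\xi^2)\Big\}\Big].$$
Since $\lambda^k\le\varepsilon$ and $12\theta\le\varepsilon/2$, condition (7) makes the expression in braces at least $\Delta_f/2$. By (6), $\theta Nm_k\ge(1-\lambda)\Lambda/(24\varepsilon)$.

Finally, $\widehat p>\alpha$ implies $e^{-\Gamma/2}>\alpha/B\ge e^{-\Lambda}$. Markov's inequality proves the theorem. □

**Remark B.1.** Under (R3), Theorems 3.2 and 3.3 also hold when $\pi_t\ge\kappa$ is computed from all subjects' data up to time $t-2k$, where $k$ is the largest window in use. Only the word $(*,\dots,*)$ receives weight, so the constants $c_t$ remain nonrandom. Given the pooled history at time $(r-1)k$, the policies through block $r$ are fixed and the subjects are independent. It suffices to apply Lemma A.1 to $\chi_r=\prod_i(1+\theta X_{i,r})^{\pm1}$ in the pooled filtration.

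## C. Proof for Theorem 3.5

We identify measures on $\mathcal S$ with their $\mu$-densities. A *hidden model* is an MDP on $\mathcal S\times\mathcal Z$, with $\mathcal Z$ finite. It has an initial density $\rho(s,z)$, a time-invariant transition density $K(s',z'|s,z,a)$ and policies $\pi_t(a|s,z)$. Its *observed law* is the law of $N$ independent trajectories with the $z$-coordinates deleted.

**Lemma C.1 (Hiding).** *The observed law of a hidden model is a total variation limit of finite mixtures of data laws of stationary MDPs on $\mathcal S$. Each of these MDPs has policies $\pi_t(a|s,\phi(s))$ for some $\phi:\mathcal S\to\mathcal Z$. If $K$ is $\lambda$-Doeblin, so is each of their kernels.*

*Proof.* A standard Borel space with an atomless probability measure is Borel isomorphic to $[0,1]$ with Lebesgue measure (Kechris, 1995, Theorem 17.41). We may therefore work on $[0,1]$.

Fix $d$. Cut each dyadic interval of length $2^{-d}$ into $|\mathcal Z|$ equal pieces. Label the pieces by a uniformly random bijection with $\mathcal Z$, independently across intervals, and let $\phi(s)$ be the label of $s$. Let $K_d$ and $\rho_d$ be the averages of $K$ and $\rho$ over these dyadic intervals, in $s'$ and $s$ respectively. Define
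$$p^\phi(s'|s,a)=|\mathcal Z|\,K_d(s',\phi(s')|s,\phi(s),a),\qquad\rho^\phi(s)=|\mathcal Z|\,\rho_d(s,\phi(s)).$$
Each label occupies the same share of each interval, so these are probability densities. If $K\ge(1-\lambda)\tilde\nu$, then $p^\phi\ge(1-\lambda)\tilde\nu^\phi$, where $\tilde\nu^\phi$ is defined like $\rho^\phi$.

Consider a data set whose $N(T+1)$ states lie in distinct dyadic intervals. Their labels are independent and uniform. The average over $\phi$ of the data density is therefore
$$\prod_{i=1}^N\sum_{z_0,\dots,z_T}\rho_d(s_{i,0},z_0)\prod_{t=0}^{T-1}\pi_t(a_{i,t}|s_{i,t},z_t)\,K_d(s_{i,t+1},z_{t+1}|s_{i,t},z_t,a_{i,t}).$$
Almost every data set has distinct states, so this formula applies for all large $d$. By Lebesgue differentiation and Fubini's theorem, it converges almost everywhere to the density of the observed law. Scheffé's lemma gives convergence in total variation. □

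The next lemma is the main construction. Memory is consulted only with small probability, as in the random Markov representations of Kalikow (1990). The difficulty is that memory must also be erased frequently, and erasures would normally create visible serial dependence. We avoid this by keeping the length of the memory exactly independent of everything observed.

**Lemma C.2 (Exact simulation).** *Assume the hypotheses of Theorem 3.5, and let $J$ be any map from words of length $k$ to $\{0,1\}$. There is a $\lambda$-Doeblin hidden model with the given policies and the given law of $S_0$ in which the conditional law of $S_{t+1}$ given $(S_0,A_0,\dots,S_t,A_t)$ is $p^{(J(W_t))}(\cdot|S_t,A_t)$.*

*Proof.* **Step 1: splitting the kernels.** Put $\eta=(1-\lambda)(\lambda-\lambda_0)\lambda^k$. We suppress the dependence on $(s,a)$. The function $\min(p^{(0)},p^{(1)})$ has mass at least $1-\delta\ge1-\eta$. Let $\bar p$ be its normalization. Then $\bar p\ge(1-\lambda_0)\nu$, and
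$$p^{(j)}=(1-\eta)\bar p+\eta R^{(j)}$$
for some transition densities $R^{(0)}$ and $R^{(1)}$.

**Step 2: the law of the memory length.** Define
$$\sigma_\ell=\frac\eta\lambda\Big(\frac{1-\eta}\lambda\Big)^{k-\ell}\quad(1\le\ell\le k),\qquad\sigma_0=1-\sum_{\ell=1}^k\sigma_\ell.$$
Then $\lambda\sigma_k=\eta$, and $\lambda\sigma_{\ell-1}=(1-\eta)\sigma_\ell$ for $2\le\ell\le k$. Moreover,
$$\sigma_0(1-\eta)\ge\sigma_0-\eta\ge1-\eta\sum_{l=0}^k\lambda^{-l}\ge1-(\lambda-\lambda_0).$$
Thus $\sigma$ is a probability vector with $\sigma_0>0$, and
$$\sigma_0(1-\eta)\bar p\ge\{1-(\lambda-\lambda_0)\}(1-\lambda_0)\nu\ge(1-\lambda)\nu.\tag{9}$$

**Step 3: the hidden model.** The hidden state $z$ is a word of length $\ell\in\{0,\dots,k\}$ over the actions and the blank. After action $a$, draw $(s',\ell')$ from the density $K_\ell$ below. The new hidden state consists of the last $\ell'$ letters of $za$.
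$$\begin{aligned}
K_0&=\Big\{(1-\eta)\bar p(s')-\frac{1-\sigma_0}{\sigma_0}(1-\lambda)\nu(s')\Big\}\mathbb I(\ell'=0)+\frac{(1-\eta)\sigma_1}{\sigma_0}\,\bar p(s')\,\mathbb I(\ell'=1),\\
K_\ell&=(1-\lambda)\nu(s')\,\mathbb I(\ell'=0)+\lambda\bar p(s')\,\mathbb I(\ell'=\ell+1),\qquad0<\ell<k,\\
K_k&=(1-\lambda)\nu(s')\,\mathbb I(\ell'=0)+\lambda R^{(J(z))}(s')\,\sigma_{\ell'}.
\end{aligned}$$
In every case $\ell'\le\min(\ell+1,k)$, so the update is well defined. Each $K_\ell$ dominates $(1-\lambda)\nu(s')\mathbb I(\ell'=0)$, which for $\ell=0$ is (9). This gives nonnegativity and the Doeblin property.

For a word $w$ of length $k$, evaluate each $K_\ell$ at the suffix of $w$ of length $\ell$. In the mixture $\sum_\ell\sigma_\ell K_\ell$ the terms involving $\nu$ cancel, and Step 2 gives
$$\sum_{\ell=0}^k\sigma_\ell K_\ell(s',\ell')=\{(1-\eta)\bar p(s')+\eta R^{(J(w))}(s')\}\,\sigma_{\ell'}=p^{(J(w))}(s')\,\sigma_{\ell'}.\tag{10}$$
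The densities $K_1,\dots,K_k$ have mass one, so (10) shows that $K_0$ does too.

**Step 4: the observed law.** Start from a blank word of length $L_0\sim\sigma$, independent of $S_0$. The hidden state at time $t$ is then always a suffix of $W_t$. Call its length $L_t$.

Suppose $L_t\sim\sigma$ is independent of $(S_0,A_0,\dots,S_t)$. This remains true after $A_t$ is revealed, because the policy ignores the hidden state. By (10), the conditional law of $(S_{t+1},L_{t+1})$ given the observed history is the product $p^{(J(W_t))}\otimes\sigma$. This proves the claim at time $t$ and carries the independence to time $t+1$. □

*Proof of Theorem 3.5.* Let $J$ attain the minimum in (2), and let $\mathbb P_J$ be the observed law from Lemma C.2. The actions have the same law under $\mathbb P_J$ as under the alternative. Given the actions, both laws are products of Markov chains with the same initial law. Their kernels differ only at pairs $(i,t)$ with $J(W_{i,t})\ne j_t$. Let $G$ be the number of such pairs, so that $\mathbb EG=Nm_k$.

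At each such pair, the one-step Hellinger affinity is at least $1-\delta^2/2$. Integrating out the states backwards in time shows that the affinity of the two data laws is at least
$$\mathbb E(1-\delta^2/2)^G\ge1-Nm_k\delta^2/2.$$
Their total variation distance is therefore at most $\delta\sqrt{Nm_k}$. By Lemma C.1, $\mathbb E_J\varphi$ is at most the supremum of $\mathbb E\varphi$ over stationary $\lambda$-Doeblin MDPs with the same policies. □

## D. Proofs for Theorem 3.6 and Proposition 3.7

*Proof of Theorem 3.6.* For the upper bound, note that $\varepsilon(N)\le1$. Let $k\ge1$ be the least integer with $\lambda^k<\varepsilon(N)$. Then $\lambda^k\ge\lambda\varepsilon(N)$, and (3) forces $\sqrt{Nm_k}\le1/\varepsilon(N)$.

Put $c=\lambda(1-\lambda)(\lambda-\lambda_0)$. If $\delta\le c\,\varepsilon(N)$, Theorem 3.5 gives $\Pi\le\alpha+\delta/\varepsilon(N)$. Otherwise the bound is trivial for $C\ge1/c$.

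For the lower bound, let $E_{s,a}=\{s':p^{(1)}(s'|s,a)>p^{(0)}(s'|s,a)\}$. Run Algorithm 1 with $B=1$ and
$$f(s,a,s')=\mathbb I(s'\in E_{s,a})-p^{(0)}(E_{s,a}|s,a).$$
Then $\xi_f=0$ and $D(s)=\kappa\sum_ad_{TV}(p^{(0)}(\cdot|s,a),p^{(1)}(\cdot|s,a))\in[0,1]$. Condition 3.4(iii) gives $\Delta_f\ge\frac34(1-\lambda)\kappa\Delta$.

Let $C_0=12M\sqrt\Lambda/\{\kappa(1-\lambda)\}$, and recall that $\varepsilon(N/\Lambda)\le\sqrt\Lambda\,\varepsilon(N)$. If $\Delta\ge C_0\varepsilon(N)$, then $1\ge\Delta_f\ge9M\varepsilon(N/\Lambda)$, and Theorem 3.3 gives the bound. Otherwise the bound is trivial for $C\ge\max(C_0,e)$. □

*Proof of Proposition 3.7.* (i) Use a hidden clock $z\in\{0,\dots,T\}$ started at 0. From $z<T$, draw $s'$ from $p_z$ and move to $z+1$. From $z=T$, draw $s'$ from $\mu$ and stay at $T$. The observed law is exactly the alternative.

Under each kernel $p^\phi$ of Lemma C.1, the label reaches $T$ within $T$ steps. After that, the next state has a fixed law. Each $p^\phi$ is thus $(\lambda^{-T},\lambda)$-mixing, and the claim follows from Lemma C.1.

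(ii) Let the hidden states $Z_t$ be fresh fair bits. Let the policy play $A_t=Z_t$ with probability $3/4$ for $t\notin\mathcal T$, and with probability $1/4$ for $t\in\mathcal T$. Put $R^{(j)}=(3p^{(j)}-p^{(1-j)})/2$. Draw $S_{t+1}$ from $R^{(0)}$ if $A_t=Z_t$, and from $R^{(1)}$ otherwise.

The hypothesis gives $R^{(j)}\ge\{1-(\lambda-\lambda_0)\}p^{(0)}\ge(1-\lambda)\nu$, so this hidden model is $\lambda$-Doeblin. Given the observed past, $A_t$ is a fair bit independent of the event $\{A_t=Z_t\}$. The observed kernel is therefore $\frac34R^{(j_t)}+\frac14R^{(1-j_t)}=p^{(j_t)}$. Apply Lemma C.1. □

## E. Proofs for Corollaries 4.1 and 4.2

Let $k_n=\lceil\log n/(2\gamma)\rceil$. Since $m_k\le T$ and $m_k$ is nonincreasing, the minimum in (3) may be restricted to $k\le k_n$. Eventually $k_n\le T/4$, so we consider $1\le k\le T/4$. Constants may depend on $q^{(0)}$, $q^{(1)}$ and $\lambda$.

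*Proof of Corollary 4.1.* Let $O_k=\sum_w\min\{(q^{(0)})^{\otimes k}(w),(q^{(1)})^{\otimes k}(w)\}$. We first derive the classical estimate
$$O_k\le e^{-\mathcal Ck},\qquad O_k\asymp e^{-\mathcal Ck}/\sqrt k\tag{11}$$
(cf. Bahadur & Ranga Rao, 1960). Let $s\in(0,1)$ attain the minimum defining $\mathcal C$. Under the tilted law $e^{\mathcal C}(q^{(0)})^{1-s}(q^{(1)})^s$, the variable $\log(q^{(1)}/q^{(0)})$ is bounded, with mean zero and positive variance. If $\Sigma_k$ is a sum of $k$ independent copies, then
$$O_k=e^{-\mathcal Ck}\,\mathbb E\min\{e^{-s\Sigma_k},e^{(1-s)\Sigma_k}\}.$$
By the Berry–Esseen theorem, $\Sigma_k$ falls in any unit interval with probability $O(k^{-1/2})$. It falls in a sufficiently large fixed interval around zero with probability $\gtrsim k^{-1/2}$. This proves (11).

Let $Q_l=(q^{(0)})^{\otimes(k-l)}\otimes(q^{(1)})^{\otimes l}$. On words without blanks,
$$n_0=(\tau-k)Q_0,\qquad n_1=\sum_{l=0}^{k-1}Q_l+(\tau-k)Q_k.$$
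Using $\min(x,y+y')\le\min(x,y)+\min(x,y')$ and (11), we get
$$m_k\le TO_k+\sum_{l<k}\min(1,TO_l)\lesssim TO_k+\log T.$$

Conversely, $m_k\ge TO_k/4$. Let $c_1=\max_uq^{(1)}(u)/q^{(0)}(u)>1$ and $L=\min\{k,\lfloor\log T/(2\log c_1)\rfloor\}$. For large $T$,
$$\sum_{l<L}Q_l\le L\sqrt T\,Q_0\le n_0,$$
so $m_k\ge L$. If $k\ge\log T/(2\mathcal C)$, then $L\gtrsim\log T$. Otherwise (11) gives $TO_k\gtrsim\log T$. Hence
$$m_k\asymp Te^{-\mathcal Ck}/\sqrt k+\log T.$$

It follows that $\varepsilon(N)$ has the order of the smaller of
$$\min_{1\le k\le k_n}\max\Big\{e^{-\gamma k},\Big(\frac{\sqrt k\,e^{\mathcal Ck}}n\Big)^{1/2}\Big\}\quad\text{and}\quad\min_{1\le k\le k_n}\max\Big\{e^{-\gamma k},\frac1{\sqrt{N\log T}}\Big\}.$$
The first is attained, up to constants, when $e^{(2\gamma+\mathcal C)k}\asymp n/\sqrt{\log n}$. The second has order $(N\log T)^{-1/2}$, attained at $k=k_n$. □

*Proof of Corollary 4.2.* Choose a letter $u$ with $d=q^{(1)}(u)-q^{(0)}(u)>0$. For $t\ge k$, the expected frequency of $u$ in $W_t$ is affine in $t$, with slope $d/T$. Classify a word by comparing this frequency with its mean at $t=\tau$, and assign words with blanks to regime 0. By (2) and Hoeffding's inequality,
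$$m_k\le\sum_t\exp\{-2kd^2(t-\tau)^2/T^2\}\lesssim T/\sqrt k.$$

For $1\le l\le T/4$, the Kullback–Leibler divergence between the laws of $W_{\tau-l}$ and $W_{\tau+l}$ is $O(kl^2/T^2)$, because the $q_t$ are bounded away from zero. By Pinsker's inequality, their total variation distance is at most $1/2$ when $l\le cT/\sqrt k$ for a small constant $c$. Any classifier makes at least $1/2$ an error in expectation on each such pair of times. Thus $m_k\gtrsim T/\sqrt k$.

Substituting $m_k\asymp T/\sqrt k$ in (3) gives a minimizer $k\asymp\log n$, and so $\varepsilon(N)\asymp n^{-1/2}(\log n)^{1/4}$. □
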